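# Kernel CKA at Every Bandwidth: The Exact Extent of Nonlinearity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two arbitrarily related representations, each uniform on a high-dimensional sphere, we determine how far Centered Kernel Alignment (CKA) can exceed its linear and quadratic versions. With subexponentially many examples, no kernel and no bandwidth exceeds them. With exponentially many, the extreme value equals the optimal noise stability of a partition of Gaussian space, and Gaussian RBF kernels attain it.

## 1 Introduction

CKA originated in kernel learning [1] and is now a standard way to compare two feature representations of the same examples [2]. Alvarez proved that Gaussian RBF CKA tends to linear CKA as the bandwidth grows [3], [4], and recommended bandwidths below the representation eccentricity when a nonlinear comparison is wanted. Small bandwidths are used to probe local similarity [5], and on manifolds of fixed dimension they do compare local geometry [6].

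This leaves open what a nonlinear kernel gains in high dimension. Can it report substantial similarity between representations that no linear map relates?

We answer this question for representations that are each uniform on the unit sphere, the distribution toward which contrastive training pushes normalized features [7]. Their joint law is arbitrary. Let $d$ be the dimension and $N$ the number of examples, and suppose that linear and quadratic CKA are at most $\lambda$. For $\log N=O(d)$, the largest expected CKA over all kernels is asymptotically

$$S_r(\lambda)\le\lambda^{\frac{1-r}{1+r}},\qquad r=\sqrt{1-N^{-4/d}},$$

where $S_r$ is the noise stability profile of Section 2.4. Linear and quadratic CKA are in turn controlled by the fit of one orthogonal map. A nonvanishing CKA therefore forces a linear relation, up to sign, unless $N$ is superexponential. For Gaussian kernels the same holds for every $N$, down to bandwidths of order $d^{-1/2}$ times the median distance. Both thresholds are sharp.

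The closest earlier results linearize kernel matrices [8] and the Hilbert–Schmidt Independence Criterion (HSIC) [9], [10] in high dimension. They expand around the typical distance, at bandwidths of the order of the median. Such expansions fail when rare close pairs carry the kernel, which is the main case here. Rigidity theorems such as [11], [12] assume that distances or angles are exactly or nearly preserved for essentially all pairs. A large CKA gives information only on part of a possibly exponentially rare set of pairs.

The proof borrows several ideas. Conditioning on an extreme value comes from Sarmanov and Bratoeva [13], and bounding a fourth moment by tensor contractions from Nualart and Peccati [14]. We also use forward and reverse hypercontractivity [15]–[17] and hyperplane rounding [18]. The exponent $(1-r)/(1+r)$ is known from plurality stability and locality-sensitive hashing [19], [20].

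## 2 Background and notation

### 2.1 Feature representations

An example is a random pair $z=(x,y)$ of unit vectors in $\mathbb R^d$, each uniformly distributed. The joint law may change with $d$. The rows of $X,Y\in\mathbb R^{N\times d}$ come from $N$ independent examples. All limits are as $d\to\infty$, with $N=N(d)\to\infty$.

For two examples, write $\alpha=x\cdot x'$ and $\beta=y\cdot y'$. Examples are independent unless stated otherwise. We measure linear relatedness by

$$\mathrm{Proc}=\max_{U\in O(d)}E\,(y\cdot Ux)^2 .$$

This is a Procrustes similarity that ignores the sign of each example. By convexity, the maximum is unchanged if $U$ ranges over contractions, that is, matrices of operator norm at most 1.

### 2.2 Kernels and Gram matrices

We consider $K_{ij}=f(\alpha_{ij})$ and $L_{ij}=\tilde f(\beta_{ij})$, where $f$ and $\tilde f$ are nonconstant power series with nonnegative summable coefficients. These are the continuous dot-product kernels that are positive definite on spheres of every dimension [21]. They include Gaussian, Laplace and polynomial kernels.

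The coefficients of $f$ may depend on $d$, $N$ and $XX^T$. Those of $\tilde f$ may depend on $d$, $N$ and $YY^T$. As in [3], the Gaussian kernel of bandwidth $\sigma$ is $\exp(-|x_i-x_j|^2/2d_X^2\sigma^2)$, where $d_X$ is the median distance.

We say that $K$ has **reach at most $r$** if, for every $r'>r$, the share of $\sum_{i\ne j}(K_{ij}-f(0))^2$ carried by pairs with $|\alpha_{ij}|>r'$ tends to 0 in probability.

### 2.3 Centering, HSIC and CKA

Inner products and norms of $N\times N$ arrays are averages over $i\neq j$. Let $\overline K$ be the projection of $K$ orthogonal to all arrays $(u_i+u_j)$. Then $\langle\overline K,\overline L\rangle$ is proportional to the unbiased HSIC estimator [22], [23]. We use debiased CKA,

$$\mathrm{CKA}(K,L)=\frac{\langle\overline K,\overline L\rangle}{\|\overline K\|\,\|\overline L\|},$$

with $0/0=0$. If the diagonal were kept, Gaussian CKA would tend to 1 as $\sigma\to0$ for any data with distinct rows.

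Let $Q_k$ be the Gegenbauer polynomial of the sphere, with $Q_k(1)=1$. Let $n_k\sim d^k/k!$ be the dimension of the spherical harmonics of degree $k$. Put

$$\lambda_k=\mathrm{Corr}(Q_k(\alpha),Q_k(\beta)).$$

Then $\lambda_1$ is population linear CKA, and $\lambda_2$ is population CKA for the quadratic kernel $(x\cdot x')^2$.

### 2.4 Gaussian noise stability

Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $Egg'^T=rI$. For $0\le r<1$, define

$$S_r(\lambda)=\sup\Big\{\sum_aE\,w_a(g)w_a(g')\ :\ w_a\ge0,\ \sum_aw_a\le1,\ \sum_a(Ew_a)^2\le\lambda\Big\}.$$

The supremum is over all $n$ and all finite families of measurable functions. Think of $w_a(g)$ as the probability that $g$ receives label $a$. Then $S_r(\lambda)$ is the largest chance that correlated points share a label, when independent points do so with probability at most $\lambda$.

For $w:\mathbb R^n\to[0,1]$, forward and reverse hypercontractivity [15]–[17] give

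$$(Ew)^{2/(1-|r|)}\le E\,w(g)w(g')\le(Ew)^{2/(1+|r|)},\qquad |r|<1.\tag{1}$$

A constant $w$ shows that $S_r(\lambda)\ge\lambda$ for $\lambda\le1$. Eq. 1 and Jensen's inequality give $S_r(\lambda)\le\lambda^{(1-r)/(1+r)}$. In particular, $S_0(\lambda)=\lambda$.

The profile is jointly continuous. It is nondecreasing in $\lambda$, and scaling the $w_a$ shows that $S_r(\lambda)/\lambda$ is nonincreasing. Each competitor is a power series in $r$ whose nonnegative coefficients sum to at most 1.

## 3 Proof of the bound and derivation of the bandwidth threshold

### 3.1 Linear and quadratic CKA bound every kernel CKA

**Theorem 1.** *If $K$ has reach at most $r<1$, then for every $L$,*

$$E\,|\mathrm{CKA}(K,L)|\le\max\{\lambda_1,\ S_r(\lambda_2)\}+o(1).\tag{2}$$

*Moreover, $\lambda_1^2\le\mathrm{Proc}$ and $\mathrm{Proc}^2-o(1)\le\lambda_2\le\mathrm{Proc}+o(1)$.*

Section 3.2 computes the reach, and Section 4 shows that Eq. 2 is optimal.

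The proof has four parts. Lemma 1 shows that a close pair in one representation is essentially never closer in the other. Lemma 2 attaches a linear map to each example. Lemma 3 shows that pairs which stay equally close share their map, up to sign. Lemma 4 handles centering.

It suffices to find, in every subsequence, a further subsequence along which the theorem holds. We therefore pass to subsequences freely, and write $\lambda=\lim\lambda_2$.

*Note.* Some hypothesis on the marginals is necessary. Let $x,y$ be independent and uniform except for a common atom of mass $d^{-2}$, and take $N=d^3$. Linear and quadratic CKA tend to 0. At small enough bandwidth the duplicates dominate both Gram matrices, and Gaussian CKA tends to 1.

**Lemma 1.** *Along a subsequence, the following hold.*

*(a) There are power series $\psi_k$, with nonnegative coefficients of sum at most 1 and $\psi_k(0)=\lim\lambda_k$, such that for each $k$ and $r<1$,*

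$$\lim_{T\to\infty}\limsup_{d\to\infty}\sup_{T/\sqrt d\le|t|\le r}\big|E[(\beta/t)^k\mid\alpha=t]-\psi_k(t)\big|=0 .$$

*(b) The pair $(\sqrt d\,\alpha,\sqrt d\,\beta)$ converges in law to $(Z,\tilde Z)$, which has standard normal marginals. For all $\varphi,\tilde\varphi\in L^2$,*

$$|\mathrm{Cov}(\varphi(Z),\tilde\varphi(\tilde Z))|\le\max\{\psi_1(0),\lambda\}\,\|\varphi\|_2\|\tilde\varphi\|_2 .$$

*Proof.* Let $P_l$ and $\tilde P_k$ project $L^2(z)$ onto the harmonics of degree $l$ in $x$ and of degree $k$ in $y$. Put $c_{kl}=\mathrm{tr}(P_l\tilde P_k)/n_k$. Then $0\le c_{kl}\le n_l/n_k$, $\sum_lc_{kl}\le1$ and $c_{kk}=\lambda_k$. The addition and Funk–Hecke formulas give

$$E[Q_k(\beta)\mid\alpha=t]=\sum_lc_{kl}Q_l(t).\tag{3}$$

Arrange that every $c_{kl}$ converges, and set $\psi_k(t)=\sum_{l\ge k}(\lim c_{kl})\,t^{l-k}$.

Laplace's formula states that $Q_l(t)=E\omega^l$, where $\omega=t+i\sqrt{1-t^2}\,\zeta$ and $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. Here $|\omega|\le1$ and $\omega-t\to0$ in probability. In the stated range, $\|\omega/t-1\|_p=O_p(1/T)$, with a constant depending only on $p$.

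Divide Eq. 3 by $t^k$. A term with $l<k$ is $O((d|t|)^{l-k})=o(1)$. The other terms sum to

$$E\Big[(\omega/t)^k\sum_{l\ge k}c_{kl}\,\omega^{l-k}\Big].$$

The series is bounded by 1 on the unit disc and converges locally uniformly to $\psi_k$. This proves (a) with $Q_k(\beta)$ in place of $\beta^k$. Laplace's formula also gives

$$\beta^k=(1+O(1/d))Q_k(\beta)+\sum_{j\ge1}O(d^{-j})Q_{k-2j}(\beta).$$

The lower terms contribute $O(T^{-2})$, which proves (a).

By the method of moments, for fixed $0<t<1$ the conditional law of $\beta/t$ converges to a law $\nu_t$ with moments $\psi_k(t)\le1$. Hence $\nu_t$ is supported on $[-1,1]$, and $\psi_k(t)\le\psi_2(t)$ for $k\ge2$. Letting $t\to0$ gives $\psi_k(0)\le\lambda$.

For $k\ne l$, Eq. 3 gives $\mathrm{Corr}(Q_l(\alpha),Q_k(\beta))=c_{kl}\sqrt{n_k/n_l}\to0$. The polynomials $\sqrt{n_k}\,Q_k(u/\sqrt d)$ converge to the orthonormal Hermite polynomials $H_k$, and all moments of $\sqrt d\,\alpha$ are bounded. Any limit therefore satisfies $EH_l(Z)H_k(\tilde Z)=\delta_{kl}\psi_k(0)$. This proves (b). □

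We will need correlated examples. Given a positive definite correlation matrix $\Sigma$, take jointly Gaussian standard vectors $g_i\in\mathbb R^d$ with $Eg_ig_j^T=\Sigma_{ij}I$. Set $x_i=g_i/|g_i|$, and draw each $y_i$ independently from its conditional law given $x_i$. Call this law $P_\Sigma$, or $P_t$ for two examples with correlation $t$. We regard $g_i$ as part of example $i$.

Under $P_t$ we have $\alpha\to t$, and $(x,x')$ is uniform given $\alpha$. Thus $\beta/t$ converges to $\nu_t$, together with its moments.

For $d\times d$ matrices, write $[A,A']=\mathrm{tr}(A^TA')/d$. Contractions lie in the unit ball of this inner product.

**Lemma 2.** *For every $\epsilon>0$ there is $m$ with the following property. For all large $d$ there is a function $h=h(z)$, taking at most $m$ values, all contractions, such that*

$$\lambda_2-\epsilon\le E[h,h']^2\le\min\{\lambda_2,\mathrm{Proc}\}+o(1),\tag{4}$$

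$$\limsup_{\tau\downarrow0}\limsup_{d\to\infty}E_\tau\big(\beta/\tau-[h,h']\big)^2\le\epsilon .\tag{5}$$

*Here $h'=h(z')$, and $E[h,h']^2$ is the mean of the square.*

*Proof.* Define operators on $\mathbb R^d\otimes\mathbb R^d$ by

$$\Theta=d\,E(y\otimes x)(y\otimes x)^T,\qquad\Phi=\Theta-I/d=d\,E(\mathcal Y\otimes\mathcal X),$$

where $\mathcal X=xx^T-I/d$ and $\mathcal Y=yy^T-I/d$. Then $\|\Theta\|_F^2\le3$ and $\|\Phi\|_F^2=2\lambda_2(d-1)/(d+2)$. We use the standard bound

$$E\,\mathrm{tr}(V\mathcal X)^2\le2\|V\|_F^2/d^2 .\tag{6}$$

View these operators as tensors with entries $B_{ij,kl}$, where $i,k$ index $y$ and $j,l$ index $x$. Let $\|B\|_*$ be the operator norm of the flattening with row index $i$ and column index $(j,k,l)$. For a unit vector $v$, we have $E|\mathcal Yv|^2\le1/d$. Cauchy–Schwarz and Eq. 6 then give $\|\Phi\|_*\le\sqrt{2/d}$.

*Step 1: large eigenvalues.* Fix $\eta>0$. Let $\mu_s$ be the eigenvalues of $\Theta$ above $\eta$, of which there are at most $3/\eta^2$. Let $V_s$ be orthonormal eigenvectors, viewed as matrices. Put $\xi_s=y^TV_sx$. Then $E\xi_s^2=\mu_s/d$ and $\mu_sV_s=d\,E(\xi_syx^T)$. For unit $u,v$ we have $E(u\cdot y)^2(v\cdot x)^2\le3/d^2$, so

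$$\|V_s\|_{op}\le\sqrt{3/(\mu_sd)} .\tag{7}$$

Define

$$B_{ij,kl}=\Phi_{ij,kl}-\sum_s\mu_s\big((V_s)_{ij}(V_s)_{kl}+(V_s)_{il}(V_s)_{kj}\big).$$

This tensor is symmetric in $i,k$ and in $j,l$. The second product has operator norm $\|V_s\|_{op}^2$, and both products have $*$-norm $\|V_s\|_{op}$. Hence

$$\|B\|_F\le5,\qquad\|B\|_{op}\le\eta+o(1),\qquad\|B\|_*=o(1).$$

Also, $\langle B,\Phi\rangle_F=2\lambda_2-2\sum_s\mu_s^2+o(1)$.

*Step 2: the large eigenvalues account for $\lambda_2$.* Let $\Gamma$ be the symmetric matrix $\Gamma_{ik}=\sum_{jl}B_{ij,kl}(g_jg_l-\delta_{jl})$, where $x=g/|g|$. Since $E[gg^T-I\mid z]=d\mathcal X$ and $E\Gamma=0$,

$$\langle B,\Phi\rangle_F=E\,y^T\Gamma y\le(E\,\mathrm{tr}\,\Gamma^4)^{1/4}.$$

Wick's formula writes $E\,\mathrm{tr}\,\Gamma^4$ as a sum of 60 contractions of four copies of $B$. The $y$-indices join the copies in a cycle, and the $x$-indices are matched between different copies.

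In each term, copies 1 and 2 share one $y$-index and some number $q\in\{0,1,2\}$ of $x$-indices. Copies 3 and 4 share the same numbers. Contracting either pair gives a tensor of Frobenius norm at most $\|B\|_{op}\|B\|_F$ if $q=1$, and at most $\|B\|_*\|B\|_F$ otherwise. By Cauchy–Schwarz, each term is at most $25\eta^2+o(1)$. Therefore

$$\lambda_2\le\sum_s\mu_s^2+4\sqrt\eta+o(1).\tag{8}$$

*Step 3: the partition.* The functions $\sqrt{d/\mu_s}\,\xi_s$ are orthonormal eigenfunctions of the positive semidefinite kernel $d\alpha\beta$, with eigenvalues $\mu_s$. By Eq. 7 they are bounded by $\sqrt3/\eta$.

Partition the examples by rounding these functions to a fine grid, and merge all very small cells into the largest one. For some $m=m(\eta)$, this gives at most $m$ cells, with probabilities $p_a\ge1/m$, on which the eigenfunctions are constant up to any prescribed $L^2$ error.

Let $C_a=d\,E[yx^T\mid a]$. The average of $d\alpha\beta$ over cells $a,b$ is $[C_a,C_b]$. Dropping the eigenvalues at most $\eta$ can only decrease the Hilbert–Schmidt norm of the averaged kernel, because both parts are positive semidefinite. So, for a fine enough grid,

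$$\sum_{a,b}p_ap_b[C_a,C_b]^2\ge\sum_s\mu_s^2-\eta .\tag{9}$$

Put $M_a=d\,E[xx^T\mid a]$ and $\tilde M_a=d\,E[yy^T\mid a]$. By Eq. 6, both are within $\sqrt{2m}$ of $I$ in Frobenius norm. Positivity of the joint second moment matrix gives $C_a=\tilde M_a^{1/2}A_aM_a^{1/2}$ for a contraction $A_a$. Thus $\|C_a-A_a\|_F=O_m(1)$, which is negligible in the inner product $[\cdot,\cdot]$.

Set $h=A_a$ on cell $a$. For small $\eta$, Eqs. 8 and 9 give the lower bound in Eq. 4. Since $[C_a,A_b]=E(y\cdot A_bx\mid a)$, Jensen's inequality gives the upper bound by $\mathrm{Proc}$.

*Step 4: weakly correlated pairs.* Expand $E[y1_a\mid g]$ in Hermite polynomials. The constant term has norm at most $d^{-1/2}$, and the linear coefficient is $p_a(E|g|)C_a/d$. Hence

$$E_\tau\big(\beta\,1_a(z)1_b(z')\big)=\tau p_ap_b[A_a,A_b]+O(\tau^2)+o(1).$$

Likewise $P_\tau(a,b)=p_ap_b+O(\tau)$. Finally, $E_\tau(\beta/\tau)^2\to\psi_2(\tau)=\lambda+O(\tau)$. Combining these,

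$$0\le E_\tau(\beta/\tau-[h,h'])^2=\lambda_2-E[h,h']^2+O(m^2\tau)+o(1).$$

Letting $\tau\to0$ gives Eq. 5 and the remaining bound in Eq. 4. □

**Lemma 3.** *For rational $t\in(0,1)$, we have $\nu_t(\{-1,1\})\le S_t(\lambda)$.*

*Proof.* All correlations below are rational. Call a pair with correlation $t$ **tight** if $\big||\beta|-t\big|\le\delta_d$. Choose $\delta_d\to0$ slowly enough that $P_t(\text{tight})\to\nu_t(\{\pm1\})$ for every rational $t$. Any event on which $|\beta|\to t$ in probability then implies tightness, up to probability $o(1)$.

*Step 1: tightness is transitive.* Take three examples with positive correlations $\Sigma_{01}=s$, $\Sigma_{02}=t$ and $\Sigma_{12}=u\le st$. We claim that if pairs 01 and 02 are tight, then so is 12, up to probability $o(1)$.

Let $\Delta$ be the Gram determinant of $y_0,y_1,y_2$. For independent examples, $\Delta$ is a product of independent $\mathrm{Beta}(\frac{d-1}2,\frac12)$ and $\mathrm{Beta}(\frac{d-2}2,1)$ variables. Its moment of order $-(d-3)/2$ is $O(d^{3/2})$. So $P_I(\Delta\le v)\le v^{d/2}e^{o(d)}$ for fixed $v>0$.

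By the law of large numbers, $dP_\Sigma/dP_I\le(\det\Sigma)^{-d/2}e^{o(d)}$ with $P_\Sigma$-probability tending to 1. It follows that $\Delta\ge\det\Sigma-o(1)$ in probability.

On the event that 01 and 02 are tight, change the signs of $y_1,y_2$ so that $\beta_{01}\to s$ and $\beta_{02}\to t$. Then

$$\Delta=(1-s^2)(1-t^2)-(\beta_{12}-st)^2+o(1),$$

and $\det\Sigma$ is the same expression with $u$ in place of $\beta_{12}$. Hence $|\beta_{12}-st|\le st-u+o(1)$, which gives $\beta_{12}\ge u-o(1)$. Lemma 1 gives $|\beta_{12}|\le u+o(1)$ in probability. This proves the claim.

*Step 2: tight partners persist at weak correlation.* For a set $D$ of examples, let $\pi_t(D)=P_t(\text{tight},\ z\in D)$. Take

$$g_i=tg_0+\sqrt{1-t^2}\,\tilde g_i\qquad(i=1,2),$$

where $\tilde g_1,\tilde g_2$ are independent of example 0 and have correlation $-(t^2-u)/(1-t^2)$. Then $\Sigma_{12}=u$. Condition on example 0, and consider the two events that pair $0i$ is tight and $z_i\in D$.

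If $u=t^2$, these events are conditionally independent. Jensen's inequality and Step 1 give $\pi_{t^2}(D)\ge\pi_t(D)^2-o(1)$.

If $t\le\frac12$ and $0<u\le t^2$, the correlation of the $\tilde g_i$ is at most $\frac13$ in absolute value. The lower bound in Eq. 1 then gives $\pi_u(D)\ge\pi_t(D)^3-o(1)$ in the same way.

Apply the first inequality until the correlation is at most $\frac12$, and then the second. This yields $C=C(t)$ such that, for all sufficiently small $\tau>0$ and uniformly in $D$,

$$\pi_\tau(D)\ge\pi_t(D)^C-o(1).$$

Let $q_\tau(z)=P_\tau(\text{tight}\mid z)$ and $D=\{q_\tau<\delta\}$. Then $\pi_\tau(D)\le\delta$, so

$$\pi_t(D)\le\delta^{1/C}+o(1).\tag{10}$$

*Step 3: tight pairs share their linear map.* Fix $\eta,\delta,\epsilon>0$ and take $h$ from Lemma 2. Choose $\tau$ so small that Eq. 10 holds and the inner limit in Eq. 5 is at most $2\epsilon$ at both $\tau$ and $t\tau$.

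Use correlations $\Sigma_{01}=t$, $\Sigma_{02}=\tau$ and $\Sigma_{12}=t\tau$. Examples 1 and 2 are then independent given example 0. Let $\mathcal B$ be the event that 01 is tight but $|[h_0,h_1]|<1-\eta$. By Eq. 10,

$$P(\mathcal B,\ 02\text{ tight})\ge\delta\big(P(\mathcal B)-\delta^{1/C}\big)-o(1).$$

On the event at left, 12 is also tight by Step 1, up to probability $o(1)$. For vectors in a unit ball, if $|[h_0,h_2]|$ and $|[h_1,h_2]|$ are both at least $1-\eta/4$, then $|[h_0,h_1]|\ge1-\eta$. So for one of the pairs 02 and 12, the difference in Eq. 5 exceeds $\eta/5$ in absolute value. Chebyshev's inequality gives

$$P(\mathcal B)\le\delta^{1/C}+\frac{100\epsilon}{\delta\eta^2}+o(1).$$

Choosing $\delta$ and then $\epsilon$ small, we obtain an $h$ for which

$$\nu_t(\{\pm1\})\le P_t\big(|[h,h']|\ge1-\eta\big)+\eta+o(1).\tag{11}$$

*Step 4: rounding.* Fix $\epsilon_0\in(0,1)$. Choose $n$ so that

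$$(1-\theta/\pi)^n+(\theta/\pi)^n\le\cos^2\theta+\epsilon_0\qquad(0\le\theta\le\pi/2).$$

Label each example with $[h,h]^{1/2}\ge1-\eta$ by the signs of $n$ independent Gaussian linear functionals of $h$, modulo a global sign. The left side above is the probability of equal labels when the two values of $h$ span lines at angle $\theta$.

For fixed functionals, let $c$ be the probability that two independent examples share a label. Let $e$ be the $P_t$-probability that $|[h,h']|\ge1-\eta$ and the labels differ. Averaging over the functionals and using Eq. 4,

$$Ec\le\frac{\lambda}{(1-\eta)^4}+\epsilon_0+o(1),\qquad Ee\le\frac n\pi\arccos(1-\eta).$$

For small $\eta$ and large $d$, some choice of functionals has $c+e/\epsilon_0\le\lambda+2\epsilon_0$. The functions $w_a(g)=P(\text{label }a\mid g)$ are then admissible in $S_t(\lambda+2\epsilon_0)$, and $e\le3\epsilon_0$. Eq. 11 gives

$$\nu_t(\{\pm1\})\le S_t(\lambda+2\epsilon_0)+3\epsilon_0+\eta .$$

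Let $\eta\to0$ and then $\epsilon_0\to0$. □

**Lemma 4.** *Let $F$ be the off-diagonal part of $K$, shifted and scaled to have mean 0 and norm 1.*

*(a) $\big\|F-\overline K/\|\overline K\|\big\|\to0$ in probability.*

*(b) For each $T$ there is a constant $C(T)$ such that, with probability tending to 1, $F_{ij}=\varphi(\sqrt d\,\alpha_{ij})$ with $|\varphi|,|\varphi'|\le C(T)$ on $[-T,T]$.*

*(c) If $K$ has reach at most $r<r'$, then $\|F\,1_{|\alpha|>r'}\|\to0$ in probability.*

The proof is in the Appendix.

*Proof of Theorem 1.* Fix $\epsilon>0$ and $r<r'<r''<1$, with $r''$ rational.

By Lemma 3, $\inf_k\psi_{2k}(r'')=\nu_{r''}(\{\pm1\})\le S_{r''}(\lambda)$. Also, $\psi_{2k}(t)\le\psi_{2k}(r'')\le1$ for $|t|\le r''$. Lemma 1(a) and Markov's inequality therefore give $\eta>0$ and $T_0$ such that, for large $d$ and $T_0/\sqrt d\le|t|\le r''$,

$$P\big(|\beta|\ge|\alpha|/(1+\eta)\mid\alpha=t\big)\le S_{r''}(\lambda)+\epsilon,\tag{12}$$

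$$P\big(|\beta|>(1+\eta)|\alpha|\mid\alpha=t\big)\le\epsilon^2 .\tag{13}$$

Here one chooses a moment and then $\eta$ for Eq. 12, a higher moment for Eq. 13, and finally $T_0$. Exchanging $x$ and $y$ leaves $\lambda$ unchanged, so we may require the same bounds with $\alpha,\beta$ exchanged. We also require $(1+\eta)r'\le r''$ and $P(|Z|>T_0)\le\epsilon^2$.

Given $XX^T$, rotation invariance makes $(x_i,x_j)$ uniform among pairs with inner product $\alpha_{ij}$. Eqs. 12 and 13 thus hold for each pair conditionally on all of $XX^T$, which determines $F$. The same is true for $YY^T$ and the array $\tilde F$ obtained from $L$.

By Lemma 4(a), it suffices to bound $E|\langle F,\tilde F\rangle|$. Take $J\ge\epsilon^{-2}$ and $T_0<T_1<\dots<T_J$ with $C(T_{j-1})^2P(|Z|>T_j)\le\epsilon^2$. For a given $j$, split $F$ into three parts:

- $F^{lo}$, where $\sqrt d|\alpha|\le T_{j-1}$;
- $F^{hi}$, where $\sqrt d|\alpha|>T_j$;
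- $F^{mid}$, the rest.

Split $\tilde F$ likewise using $\beta$.

*Middle parts.* These contribute at most $\|F^{mid}\|+\|\tilde F^{mid}\|$. Their supports are disjoint for different $j$, so some $j$ makes the expected contribution at most $2\epsilon$. Fix that $j$.

*Low against high.* By Lemma 4(b) and Cauchy–Schwarz, each of the two terms is at most $\epsilon+o(1)$.

*Low against low.* Pair averages of bounded functions have variance $O(1/N)$. The empirical law of $(\sqrt d\,\alpha_{ij},\sqrt d\,\beta_{ij})$ therefore converges to the law of $(Z,\tilde Z)$. The convergence is uniform over the compact family of functions in Lemma 4(b). Since $F$ and $\tilde F$ have mean 0, their low parts have means at most $\epsilon+o(1)$ in absolute value. Lemma 1(b) gives

$$|\langle F^{lo},\tilde F^{lo}\rangle|\le\max\{\lambda_1,\lambda\}\,\frac{\|F^{lo}\|^2+\|\tilde F^{lo}\|^2}2+\epsilon^2+o(1).$$

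*High against high.* By Lemma 4(c), discard pairs with $|\alpha|>r'$. Pairs with $|\beta|>(1+\eta)|\alpha|$ carry expected $F^2$-mass at most $\epsilon^2$, by Eq. 13. By Cauchy–Schwarz they contribute at most $\epsilon$. Pairs with $|\alpha|>(1+\eta)|\beta|$ are treated in the same way using $\tilde F$.

On the remaining pairs, $|\alpha|$ and $|\beta|$ are at most $r''$ and within a factor $1+\eta$ of each other. Use $|F\tilde F|\le(F^2+\tilde F^2)/2$ and both versions of Eq. 12. The expected contribution is at most

$$(S_{r''}(\lambda)+\epsilon)\,E\,\frac{\|F^{hi}\|^2+\|\tilde F^{hi}\|^2}2 .$$

All these quantities are bounded, so errors that vanish in probability also vanish in mean. Adding the terms and using $\lambda\le S_{r''}(\lambda)$,

$$E|\langle F,\tilde F\rangle|\le\max\{\lambda_1,S_{r''}(\lambda)\}+O(\epsilon)+o(1).$$

Letting $\epsilon\to0$ and $r''\downarrow r$ proves Eq. 2.

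It remains to compare with $\mathrm{Proc}$. Eq. 4 gives $\lambda_2\le\mathrm{Proc}+o(1)$. The matrix $C=d\,Eyx^T$ is a contraction and $\lambda_1=E\,y\cdot Cx$, so $\lambda_1^2\le\mathrm{Proc}$. For orthogonal $U$, the addition formula and Cauchy–Schwarz give

$$EQ_2(y\cdot Ux)\le\big(\mathrm{tr}(P_2\tilde P_2)/n_2\big)^{1/2}=\sqrt{\lambda_2}.$$

Since $Q_2(t)=(dt^2-1)/(d-1)$, this yields $\mathrm{Proc}\le\sqrt{\lambda_2}+1/d$. □

### 3.2 Locating the nonlinear range

Define

$$r_N=\sqrt{1-N^{-4/d}},\qquad r(u)=\frac{\sqrt{u^2+4}-u}2,\qquad r(\infty)=0 .$$

For finite $u$, the value $r(u)$ maximizes the concave function $t/u+\frac12\log(1-t^2)$.

**Corollary 1 (all kernels).** *If $\log N=O(d)$, then for all $K$ and $L$,*

$$E|\mathrm{CKA}(K,L)|\le\max\{\lambda_1,S_{r_N}(\lambda_2)\}+o(1).$$

*If $\log N=o(d)$, then for every joint law,*

$$\sup_{K,L}E\,\mathrm{CKA}(K,L)=\max\{\lambda_1,\lambda_2\}+o(1).$$

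*Proof.* For fixed $t\in(0,1)$, we have $P(\alpha\ge t)=(1-t^2)^{d/2}e^{o(d)}$. Pass to a subsequence along which $r_N$ converges. If $r'>\lim r_N$, a union bound shows that no pair has $|\alpha_{ij}|>r'$, with probability tending to 1. Every kernel thus has reach at most $\lim r_N$.

For the lower bound in the second statement, use the linear and quadratic kernels. By Lemma 4(a) and Chebyshev's inequality, their sample CKA values are $\lambda_1+o(1)$ and $\lambda_2+o(1)$ in probability. □

**Corollary 2 (Gaussian kernels, any $N$).** *Let $K$ be Gaussian with $\liminf\sigma^2d\ge u\in(0,\infty]$. Then $K$ has reach at most $r(u)$. Hence, for every $L$,*

$$E|\mathrm{CKA}(K,L)|\le\max\{\lambda_1,S_{r(u)}(\lambda_2)\}+o(1).$$

The reach is computed in the Appendix. For $\sigma\gg d^{-1/2}$, the bound is $\max\{\lambda_1,\lambda_2\}+o(1)$. Under either corollary, $\mathrm{Proc}\to0$ forces $\mathrm{CKA}\to0$ in probability.

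## 4 Extremal examples

Piecewise isometries attain the bounds above.

**Theorem 2.** *Let $\lambda\in[0,1]$, $0<u<\infty$ and $r=r(u)$. Let $K$ and $L$ be Gaussian with common bandwidth $\sigma$, where $\sigma^2d\to u$. Suppose that $\liminf r_N>r$. Then there are joint laws with $\lambda_1,\lambda_2\le\lambda+o(1)$ and $E\,\mathrm{CKA}(K,L)\to S_r(\lambda)$.*

*Proof.* Corollary 2 gives the upper bound. For the lower bound, take functions $w_1,\dots,w_m$ on $\mathbb R^n$ that are admissible in $S_r(\lambda)$. After slight Ornstein–Uhlenbeck smoothing, we may assume they are continuous.

Give $x$ label $a$ with probability $w_a(\sqrt d\,x^{(n)})$, where $x^{(n)}$ denotes its first $n$ coordinates. Obtain $y$ by cyclically shifting the other $d-n$ coordinates by $a$ places. If $x$ has no label, apply an independent uniform rotation to those coordinates instead. Given $x^{(n)}$ and the label, those coordinates are uniform on a sphere. Hence $y$ is uniform.

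If two examples share a label, then $\beta=\alpha$. Otherwise $\beta=x'\cdot Vx$, where $V$ is orthogonal and $x\cdot Vx\to0$ in probability. In that case $\sqrt d\,\alpha$ and $\sqrt d\,\beta$ are asymptotically independent normals. Both $\lambda_1$ and $\lambda_2$ therefore tend to $\sum_a(Ew_a)^2\le\lambda$.

The $\alpha_{ij}$ with $i<j$ are pairwise independent, so their median is $O(1/N)$ in probability. Since $N$ is at least exponential, we may replace $d_X$ and $d_Y$ by $\sqrt2$. Then $K$ is proportional to $\sqrt W$, where

$$W_{ij}=\frac{e^{\alpha_{ij}/\sigma^2}}{E\,e^{\alpha/\sigma^2}} .$$

Likewise, $L$ is proportional to $\sqrt{\tilde W}$. Under the tilted law $W\,dP$ we have $\alpha\to r$, and so $E\sqrt W\to0$.

For small $\eta$, truncating $W$ to $\alpha\le r+\eta$ changes it by $o(1)$ in mean. The truncated weight is at most

$$e^{\eta/\sigma^2}(1-r^2)^{-d/2}e^{o(d)}=o(N^2).$$

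Also, $E[W_{ij}\mid x_i]=1$. The pair average of the truncated weight, multiplied by any indicator of the pair, therefore has vanishing variance. In particular, the averages of $W$ and $\tilde W$ tend to 1. By Lemma 4(a), in probability,

$$\mathrm{CKA}(K,L)=\big\langle\sqrt W,\sqrt{\tilde W}\big\rangle+o(1)\ge E\big(W\,1_{\text{same label}}\big)-o(1).$$

Under the tilted law, $\sqrt d\,x^{(n)}$ and $\sqrt d\,x'^{(n)}$ converge to $r$-correlated Gaussian vectors. The right side thus tends to $\sum_aEw_a(g)w_a(g')$. A diagonal argument over the choice of the $w_a$ completes the proof. □

Letting $r\uparrow\lim r_N$ shows that Corollary 1 is exactly optimal as well.

The power bound on $S_r$ has the correct exponent. Label $g\in\mathbb R^m$ by its largest coordinate, and choose $\theta$ with $P(g_1>\theta)=1/(4m)$. Independent points share a label with probability $1/m$. Correlated points do so with probability at least

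$$\frac m2\,P(g_1>\theta,\ g_1'>\theta)=m^{-\frac{1-r}{1+r}+o(1)}\qquad(m\to\infty).$$

Hence $S_r(\lambda)=\lambda^{(1-r)/(1+r)+o(1)}$ as $\lambda\to0$.

The same labelling shows that $S_r(\lambda)\to1$ as $r\to1$, for each $\lambda>0$. So if $\log N/d\to\infty$, a diagonal argument gives bandwidths with $\sigma^2d\to0$ and joint laws for which $\mathrm{Proc}\to0$ while Gaussian CKA tends to 1. The thresholds $\log N\asymp d$ and $\sigma\asymp d^{-1/2}$ are therefore sharp.

The table evaluates the asymptotic formulas at some common sizes. It is not a finite-dimensional guarantee, but it shows that $r_N$ is far from negligible at these sizes.

| $d$ | $N$ | $r_N$ | $(1-r_N)/(1+r_N)$ |
|---|---|---|---|
| 4096 | $10^4$ | 0.09 | 0.83 |
| 768 | $10^6$ | 0.26 | 0.58 |
| 64 | $10^3$ | 0.59 | 0.26 |

## 5 Conclusions

For uniform high-dimensional representations, the linear and quadratic kernels are extremal among all kernels when the sample is subexponential. With exponentially many examples, a small bandwidth can raise a similarity of $\lambda$ to $S_r(\lambda)$ and no further. Similarity in the absence of any linear relation can be reported only with superexponential samples and, for Gaussian kernels, only at bandwidths $o(d^{-1/2})$.

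These statements concern the value of CKA. They do not limit independence tests, which can detect a CKA that tends to zero.

## 6 Future Work

We have assumed uniform marginals of equal dimension. The Note in Section 3.1 shows that rare dense regions must be excluded in some way, and the weakest sufficient condition is open. The proof also gives no useful rate in $d$. Finally, each kernel may adapt to its own representation, but we have not treated bandwidths tuned to both representations on the same sample.

## References

[1] C. Cortes, M. Mohri, A. Rostamizadeh, "Algorithms for learning kernels based on centered alignment," *JMLR* 13, 2012.

[2] S. Kornblith, M. Norouzi, H. Lee, G. Hinton, "Similarity of neural network representations revisited," *ICML*, 2019.

[3] S. A. Alvarez, "Gaussian RBF centered kernel alignment (CKA) in the large bandwidth limit," arXiv:2112.09305.

[4] S. A. Alvarez, "Data eccentricity, asymptotics of Gaussian RBF reproducing kernel Hilbert space, and kernel PCA," arXiv:2607.21823.

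[5] F. Gröger, S. Wen, M. Brbić, "Revisiting the Platonic representation hypothesis: An Aristotelian view," arXiv:2602.14486.

[6] N. A. Cayco-Gajic, A. Pellegrino, "Geometry-aware similarity metrics for neural representations on Riemannian and statistical manifolds," arXiv:2603.28764.

[7] T. Wang, P. Isola, "Understanding contrastive representation learning through alignment and uniformity on the hypersphere," *ICML*, 2020.

[8] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.* 38, 2010.

[9] C. Zhu, S. Yao, X. Zhang, X. Shao, "Distance-based and RKHS-based dependence metrics in high dimension," arXiv:1902.03291.

[10] Q. Han, Y. Shen, "Generalized kernel distance covariance in high dimensions: Non-null CLTs and power universality," arXiv:2106.07725.

[11] J. Cuesta, "(Co-)type and the linear stability of Wigner's symmetry theorem," arXiv:1907.05733.

[12] J. Zaliaduonis, S. Gatidis, "A probabilistic generalization of the Mazur–Ulam theorem," arXiv:2601.03900.

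[13] O. V. Sarmanov, Z. N. Bratoeva, "Probabilistic properties of bilinear expansions of Hermite polynomials," *Theory Probab. Appl.* 12, 1967.

[14] D. Nualart, G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.* 33, 2005.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.* 12, 1973.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.* 180, 1982.

[17] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.* 154, 2006.

[18] M. Goemans, D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM* 42, 1995.

[19] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?," *SIAM J. Comput.* 37, 2007.

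[20] A. Andoni, I. Razenshteyn, "Tight lower bounds for data-dependent locality-sensitive hashing," *SoCG*, 2016.

[21] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.* 9, 1942.

[22] L. Song, A. Smola, A. Gretton, J. Bedo, K. Borgwardt, "Feature selection via dependence maximization," *JMLR* 13, 2012.

[23] G. Székely, M. Rizzo, "Partial distance correlation with methods for dissimilarities," *Ann. Statist.* 42, 2014.

## Appendix

### A.1 Proof of Lemma 4

Given $x_i$, the entries $\alpha_{ij}$ with $j\ne i$ are independent, and their common law does not depend on $x_i$. By Hoeffding's inequality and a union bound, the empirical law of $\sqrt d\,\alpha_{ij}$ in row $i$ tends to the standard normal law, uniformly in $i$. All statements below hold with probability tending to 1.

Normalize so that $f(0)=0$ and $\|K\|=1$, and put $k(v)=f(v/\sqrt d)$. The coefficients are nonnegative. Hence $k$ is convex and increasing for $v\ge0$, with $|k(v)|\le k(|v|)$ and $|k'(v)|\le k'(|v|)$.

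A fixed positive fraction of pairs have $\sqrt d\,\alpha\ge2T$. So $k(2T)$ is bounded in terms of $T$. On $[-T,T]$ this bounds $|k|\le k(2T)$ and $|k'|\le k(2T)/T$.

The standard deviation of the entries of $K$ is bounded below by an absolute constant. Otherwise, nearly all entries would have absolute value in $[0.9,1.1]$. But a fixed positive fraction have absolute value at most $k(1)$, and another are at least $k(2)\ge2k(1)$, a contradiction. This proves (b). It also proves (c), because a vanishing fraction of pairs have $|\alpha|>r'$.

For (a), let $R_i$ be the mean of row $i$ and $R$ the overall mean. Then

$$K_{ij}-R-\overline K_{ij}=\frac{N-1}{N-2}\,(R_i+R_j-2R).$$

It therefore suffices to show that the empirical variance of the $R_i$ tends to 0. Split $K$ at $\sqrt d|\alpha|=T$. The row means of the inner part agree up to $o(1)$, by the bounds on $k$ and uniform convergence of the row laws. By Cauchy–Schwarz within each row, the row means of the outer part have mean square at most $P(|Z|>T)+o(1)$. Let $T\to\infty$. □

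### A.2 Proof of Corollary 2

Fix $r'\in(r(u),1)$, and pass to a subsequence along which $r_N$ converges. If $\lim r_N<r'$, no pair has $|\alpha_{ij}|>r'$ with probability tending to 1, and we are done. Otherwise choose $u_1<u$ and $r_0$ with $r(u_1)<r_0<r'$.

The kernel is proportional to $e^{\kappa\alpha}$, where $\kappa=1/(d_X^2\sigma^2)$. Since $d_X^2\to2$, we have $2\kappa\le d/u_1$ with probability tending to 1. The function $(1-e^{-\kappa t})/t$ decreases for $t>0$. So for $r_0\le|t|\le1$,

$$\frac{(e^{\kappa t}-1)^2}{(e^{\kappa r_0}-1)^2}\le r_0^{-2}e^{d(|t|-r_0)/u_1}.$$

The share carried by pairs with $|\alpha_{ij}|>r'$ is therefore at most

$$\frac{r_0^{-2}\sum_{i\ne j}e^{d(|\alpha_{ij}|-r_0)/u_1}\,1_{|\alpha_{ij}|>r'}}{\#\{i\ne j:\alpha_{ij}\ge r_0\}} .$$

The denominator has mean $N^2(1-r_0^2)^{d/2}e^{o(d)}$, which tends to infinity because $r_0<\lim r_N$. By pairwise independence, it exceeds half its mean with probability tending to 1.

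The mean of the numerator is exponentially smaller than that of the denominator, because $t/u_1+\frac12\log(1-t^2)$ is strictly decreasing on $[r_0,1)$. By Markov's inequality the share tends to 0 in probability. Thus $K$ has reach at most $r(u)$, and Theorem 1 applies. □
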